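# Yang's Local-linear Estimator With Autoregressive Errors: A Corrected Theorem and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang (2013) states that a modified local linear smoother for regression with AR(1) errors has the usual bias and a variance proportional to the innovation variance. We show that this theorem cannot be proved as intended. Its kernel conditions are incompatible, and once the conflict is removed the variance formula is false. We give a short proof of a corrected theorem. Under a law of large numbers for the design, which the original proof uses tacitly, the bias formula holds and the variance agrees to first order with that of the standard smoother. We also prove both of the original formulas for a different, pre-whitened estimator. That result assumes a known autoregressive coefficient and a design on a compact interval with uniformly bounded bivariate densities and strong mixing coefficients of order $j^{-2}$.

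## 1 Introduction

Whether serial correlation in the errors can be used to improve a kernel smoother is a long-standing question. We study it in the random-design model

$$Y_t=m(X_t)+\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$

where $m$ is unknown and $\{\epsilon_t\}$ is an AR(1) process with coefficient $\rho$ and innovation variance $\sigma_e^2$. Under mixing conditions, the variance of the standard local linear smoother is proportional to the marginal variance $\sigma_\epsilon^2=\sigma_e^2/(1-\rho^2)$ (Masry and Fan, 1997). Xiao et al. (2003) lower this factor to $\sigma_e^2$ by pre-whitening the responses with a pilot fit. Martins-Filho and Yao (2009) develop a two-step method for general parametric error covariances. The main result of Yang (2013, Theorem 3.1) asserts that the factor $\sigma_e^2$ can be reached without a pilot, by reweighting the observations inside the kernel window.[^1]

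Our aim was a simpler proof of that theorem at full strength. This aim cannot be met: **read literally the theorem is vacuous, and read as intended its variance formula is false.** We know of no earlier correction. We prove the bias formula and the correct variance formula together, under design conditions stated in Section 3. The proof rests on one fact: consecutive observations rarely fall in the same window, so the reweighting has almost no effect. A finite-sample bound then shows that no further assumption on the design can save the original variance formula. Finally, for known $\rho$ and a mixing design on a compact interval, we recover both original formulas for a version of the pre-whitening estimator.

Section 2 recalls the estimator and the claim. Section 3 states the results and Section 4 concludes. Most proofs are in the appendix.

[^1]: The closest precedents concern clustered data. Lin and Carroll (2000) find that, for their kernel estimating equations, it is generally best to ignore the within-cluster correlation. Chen and Jin (2005) weight the local observations by their own covariance. For a related smoother, Chen, Fan and Jin (2008) show that every working correlation gives linear minimax efficiency when the covariates have a continuous joint density. Our Theorem 3.1 is a time-series instance of the same phenomenon.

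## 2 The Model and the Estimator

Let $\epsilon_t=\rho\epsilon_{t-1}+e_t$ be covariance stationary, with $|\rho|<1$ and $\{e_t\}$ a white noise of variance $\sigma_e^2\in(0,\infty)$. The errors are independent of $\{X_t\}$. Their covariance matrix is $\sigma_e^2\Sigma=[\sigma_\epsilon^2\rho^{|s-t|}]$. We write $E_X$ and $\mathrm{Var}_X$ for moments conditional on $X_1,\dots,X_T$.

Fix a point $x$, a bandwidth $h$, and a kernel $K$ that vanishes outside $[-a,a]$. Put

$$n=Th,\qquad u_t=\frac{X_t-x}{h},\qquad k_t=K(u_t),\qquad I_t=\mathbf 1\{|u_t|\le a\}.$$

The *window* is the set of $t\in\{1,\dots,T\}$ with $I_t=1$. Let $G$ be the matrix with rows $(1,u_t)$, and let $\underline K=\mathrm{diag}(k_t)$ and $D=\mathrm{diag}(I_t)$. As in Yang's appendix, $P$ is the Prais–Winsten matrix,

$$(Py)_1=\sqrt{1-\rho^2}\,y_1,\qquad (Py)_t=y_t-\rho y_{t-1}\quad(t\ge2),$$

which satisfies $P'P=\Sigma^{-1}$. Yang's estimator is

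$$\hat m(x)=\sum_t w_tY_t,\qquad w=WG(G'WG)^{-1}(1,0)',\qquad W=DP'\underline KPD. \tag{2}$$

We have rescaled the kernel and the second column of $G$, which does not change $\hat m(x)$. Replacing $W$ by $\underline K$ gives the standard local linear smoother $\tilde m(x)=\sum_t\tilde w_tY_t$. Both sets of weights vanish outside the window and satisfy $G'w=(1,0)'$, that is,

$$\sum_t w_t=1,\qquad \sum_t w_tu_t=0. \tag{3}$$

Let $f$ be the density of $X_t$, and put $\mu(2)=\int u^2K(u)\,du$ and $\gamma(0)=\int K^2(u)\,du$. Yang's theorem claims that

$$E_X\{\hat m(x)-m(x)\}=\tfrac12h^2\mu(2)m''(x)+o_p(h^2), \tag{4}$$

$$\mathrm{Var}_X(\hat m(x))=\frac{\sigma_e^2\gamma(0)}{Th\,f(x)}+o_p\Big(\frac1{Th}\Big). \tag{5}$$

Every expansion of this kind is understood to include the assertion that the estimator is defined with probability tending to one.

## 3 Asymptotic Properties

Throughout, $x$ is an interior point of the support of $f$. The first four assumptions are Yang's, apart from one change.

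**Assumption 1** *$K$ is a bounded, symmetric probability density that vanishes outside $[-a,a]$.*

**Assumption 2** *The bandwidth satisfies $h\to0$ and $n=Th\to\infty$.*

**Assumption 3** *$m$ is twice continuously differentiable.*

**Assumption 4** *$\{X_t\}$ is strictly stationary. On their supports, the densities of $X_0$ and of $(X_0,X_1)$ are continuous, bounded, and bounded away from zero.*

The change is in Assumption 1. Yang requires both $a=1/2$ and $\mu(2)=1$, which no kernel satisfies because $\mu(2)\le a^2$. Our version allows either normalization.

Stationarity alone does not make the estimator well defined. Let $U_0,U_1$ be independent and uniform on $[0,1]$, and put $X_t=U_{t\bmod 2}$. Assumption 4 holds, yet the window is empty with probability tending to one. Yang's appendix excludes such designs implicitly when it replaces sample averages by integrals. We state that step as an assumption.

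**Assumption 5** *For $\phi(u)=K(u),\ uK(u),\ u^2K(u)$ and $K^2(u)$,*

$$\frac1n\sum_t\phi(u_t)\xrightarrow{p}f(x)\int\phi(u)\,du.$$

One more condition is used only to evaluate the constant in the variance.

**Assumption 6** *For each fixed $j\ge1$, $\Pr(I_0=I_j=1)=o(h)$.*

Given Assumptions 1, 2 and 4, an i.i.d. design satisfies Assumption 5 by Chebyshev's inequality and Assumption 6 by independence. The mixing designs of Assumption 7 below also satisfy both.

**Theorem 3.1** *Under Assumptions 1–5, the bias formula (4) holds for both $\hat m(x)$ and $\tilde m(x)$, and*

$$\mathrm{Var}_X(\hat m(x))=\mathrm{Var}_X(\tilde m(x))+o_p\Big(\frac1{Th}\Big). \tag{6}$$

*If Assumption 6 also holds, then*

$$\mathrm{Var}_X(\hat m(x))=\frac{\sigma_e^2}{1-\rho^2}\,\frac{\gamma(0)}{Th\,f(x)}+o_p\Big(\frac1{Th}\Big). \tag{7}$$

Appendix A.1 contains the proof.

**Remark 1:** Formula (7) contradicts (5) for every $\rho\ne0$, already with an i.i.d. uniform design and Gaussian errors. The original proof goes wrong where it treats $PD\Sigma DP'$ as an identity matrix. If $t\ge2$, $I_t=1$ and $I_{t-1}=0$, then $(PD\epsilon)_t=\epsilon_t$, so the corresponding diagonal entry is $1/(1-\rho^2)$. The indicator deletes the lagged observation that whitening needs. In fact, if $I_1=0$ and the window contains no two consecutive times, then $W=\underline K$ exactly.

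**Remark 2:** The original proof evaluates the Gram matrix, the mean of the score and the covariance matrix of the score entry by entry. Ours replaces these calculations by a single count of consecutive pairs in the window. What remains is the classical equivalent-kernel argument (see Fan and Gijbels, 1996), which we give in full.

The next result shows that the failure of (5) is caused neither by Assumptions 5 and 6 nor by the choice of the square root $P$. It is the generalized least squares bound for estimating a mean, applied to the window.

**Proposition 3.2** *Let $0\le\rho<1$ and $N=\sum_tI_t$. For any choice of the matrix $P$ in (2) that does not depend on the responses, whenever $\hat m(x)$ is defined,*

$$\mathrm{Var}_X(\hat m(x))\ge\sigma_\epsilon^2/N. \tag{8}$$

*Consequently, if Assumptions 1–4 hold and $2a\gamma(0)(1-\rho^2)<1$, then (5) is false.*

**Proof** List the window as $t_1<\dots<t_N$. Put $r_1=0$ and $\eta_1=\epsilon_{t_1}$. For $i\ge2$ put $r_i=\rho^{t_i-t_{i-1}}$ and $\eta_i=\epsilon_{t_i}-r_i\epsilon_{t_{i-1}}$. The $\eta_i$ are uncorrelated, with variances $\sigma_\epsilon^2(1-r_i^2)$.

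Write $\sum_tw_t\epsilon_t=\sum_ic_i\eta_i$. Summing the coefficients of the $\epsilon_t$ and using (3) gives $\sum_ic_i(1-r_i)=1$. Since $0\le r_i<1$, the Cauchy–Schwarz inequality yields

$$1\le N\sum_ic_i^2(1-r_i)^2\le N\sum_ic_i^2(1-r_i^2)=N\,\mathrm{Var}_X(\hat m(x))/\sigma_\epsilon^2 .$$

This is (8). If (5) held, (8) would give $N/n\ge f(x)/\{(1-\rho^2)\gamma(0)\}+o_p(1)$. But $N\ge0$ and $E(N/n)\to2af(x)$, so Markov's inequality forces $2a\gamma(0)(1-\rho^2)\ge1$. ∎

For the uniform kernel, $2a\gamma(0)=1$. Thus (5) fails for every $\rho\in(0,1)$, every admissible design and every admissible bandwidth. For any other kernel the same conclusion holds when $\rho$ is close enough to one.

Estimating $\rho$ does not change the picture. Let $\hat m_r(x)$ be the estimator (2) with $r$ in place of $\rho$ in the Prais–Winsten matrix, so that $\hat m_\rho=\hat m$ and $\hat m_0=\tilde m$.

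**Theorem 3.3** *Under Assumptions 1–5 and $Th^5=O(1)$,*

$$\sup_{|r|\le1}\sqrt{Th}\,|\hat m_r(x)-\tilde m(x)|\xrightarrow{p}0 .$$

The proof is in Appendix A.2. In particular, $\sqrt{Th}\,\{\hat m_{\hat\rho}(x)-\hat m(x)\}\to0$ in probability for every estimator $\hat\rho\in[-1,1]$, consistent or not. This is the conclusion reached in Yang's appendix for the feasible estimator. Yang's Theorem 3.3 is worded as almost sure convergence, which we do not claim.

We now attain (4) and (5) by using responses outside the window. The idea of pre-whitening with an undersmoothed pilot is due to Xiao et al. (2003). We choose a pilot that keeps the proof elementary. Let $\alpha(j)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge j)$.

**Assumption 7** *The support of $f$ is a compact interval $S$. The pairs $(X_0,X_j)$, $j\ge1$, have densities bounded by a common constant, and $\alpha(j)=O(j^{-2})$.*

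Put $\delta=h/\sqrt n$ and $\ell=n^{1/4}+\sqrt{hn}$, and divide the line into cells $Q_i=[i\delta,(i+1)\delta)$. A cell is *full* if it contains at least $\ell$ of $X_1,\dots,X_T$. A time $s$ with $X_s\in Q_i$ is *good* if $Q_{i-1}$ and $Q_{i+1}$ are both full, and *bad* otherwise.

For good $s$, draw the line through the sample means of $(X,Y)$ in those two cells, and let $\check\epsilon_s$ be $Y_s$ minus the value of this line at $X_s$. For bad $s$, let $\check\epsilon_s=0$. With $\rho$ known, as it is in (2), define

$$\bar m(x)=\tilde m(x)-\rho\sum_{s=1}^{T-1}\tilde w_{s+1}\check\epsilon_s . \tag{9}$$

**Theorem 3.4** *Under Assumptions 1–4 and 7, formulas (4) and (5) hold with $\bar m(x)$ in place of $\hat m(x)$.*

The proof is in Appendix A.3.

**Remark 3:** Theorem 3.4 covers every bandwidth allowed by Assumption 2 and needs only uncorrelated innovations with finite variance. It is narrower than the work of Xiao et al. (2003) in other respects. They estimate the whitening transformation and derive a limit distribution, whereas we treat two conditional moments for known $\rho$.

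## 4 Conclusion

When the design obeys a local law of large numbers, Yang's estimator has the same first-order bias and variance as the standard local linear smoother. Both facts follow from the scarcity of consecutive observations in the window. The claimed efficiency gain therefore does not occur. For known $\rho$ and designs that also satisfy Assumption 7, the pre-whitened estimator (9) does achieve it, because it retains the lagged observations that Yang's indicator matrix removes.

## References

Chen, K., J. Fan and Z. Jin (2008), "Design-adaptive minimax local linear regression for longitudinal/clustered data." *Statistica Sinica*, 18, 515–534.

Chen, K. and Z. Jin (2005), "Local polynomial regression analysis of clustered data." *Biometrika*, 92, 59–74.

Fan, J. and I. Gijbels (1996), *Local Polynomial Modelling and Its Applications*. Chapman and Hall, London.

Ibragimov, I.A. (1962), "Some limit theorems for stationary processes." *Theory of Probability and Its Applications*, 7, 349–382.

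Lin, X. and R.J. Carroll (2000), "Nonparametric function estimation for clustered data when the predictor is measured without/with error." *Journal of the American Statistical Association*, 95, 520–534.

Martins-Filho, C. and F. Yao (2009), "Nonparametric regression estimation with general parametric error covariance." *Journal of Multivariate Analysis*, 100, 309–333.

Masry, E. and J. Fan (1997), "Local polynomial estimation of regression functions for mixing processes." *Scandinavian Journal of Statistics*, 24, 165–179.

Xiao, Z., O.B. Linton, R.J. Carroll and E. Mammen (2003), "More efficient local polynomial estimation in nonparametric regression with autocorrelated errors." *Journal of the American Statistical Association*, 98, 980–992.

Yang, K. (2013), "An improved local-linear estimator for nonparametric regression with autoregressive errors." *Economics Bulletin*, 33(1), 19–27.

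## A Technical Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $T$. For coefficients $z_t$ that depend only on the design, the inequality $2|z_sz_t|\le z_s^2+z_t^2$ gives

$$\mathrm{Var}_X\Big(\sum_tz_t\epsilon_t\Big)=\sigma_\epsilon^2\sum_{s,t}\rho^{|s-t|}z_sz_t\le C\sum_tz_t^2 . \tag{10}$$

### A.1 Proof of Theorem 3.1

**Proof** *The weights.* Since $k_tI_t=k_t$, for every vector $y$,

$$y'(W-\underline K)y=-\rho^2k_1y_1^2+\sum_{t=2}^Tk_tI_{t-1}\big(\rho^2y_{t-1}^2-2\rho\,y_{t-1}y_t\big). \tag{11}$$

So the symmetric matrix $W-\underline K$ is tridiagonal with bounded entries, of which at most $1+3\sum_{t\ge2}I_{t-1}I_t$ are nonzero. By Assumption 4 this bound has expectation $O(1+Th^2)=o(n)$. Both indices of every nonzero entry lie in the window, where the rows of $G$ are bounded. Assumption 5 therefore gives

$$n^{-1}G'WG=n^{-1}G'\underline KG+o_p(1)\xrightarrow{p}f(x)\,\mathrm{diag}(1,\mu(2)). \tag{12}$$

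The limit is invertible, so $b=n(G'WG)^{-1}(1,0)'$ exists with probability tending to one and converges in probability to $(1/f(x),0)'$. Now $nw=\underline KGb+(W-\underline K)Gb$. The first vector has entries $k_t\{1/f(x)+o_p(1)\}$, uniformly in $t$. The second has $o_p(n)$ nonzero entries, uniformly $O_p(1)$. Since $\sum_tk_t=O_p(n)$,

$$nw_t=\frac{k_t}{f(x)}+d_t,\qquad \max_t|d_t|=O_p(1),\qquad\sum_t|d_t|=o_p(n). \tag{13}$$

The same argument with $\underline K$ in place of $W$ gives (13) for $\tilde w$. The rest of the proof thus applies to both estimators.

*The bias.* Uniformly over the window, Taylor's theorem gives

$$m(X_t)=m(x)+hm'(x)u_t+\tfrac12h^2m''(x)u_t^2+o(h^2).$$

By (13) and Assumption 5, $\sum_t|w_t|=O_p(1)$ and $\sum_tw_tu_t^2\to\mu(2)$ in probability. Multiplying the expansion by $w_t$, summing and using (3) proves (4).

*The variance.* By (10) and (13), the conditional variances of $\sum_tk_t\epsilon_t$ and $\sum_td_t\epsilon_t$ are $O_p(n)$ and $o_p(n)$ respectively. By the Cauchy–Schwarz inequality, each estimator then has conditional variance

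$$\frac{\sigma_\epsilon^2}{n^2f(x)^2}\sum_{s,t}\rho^{|s-t|}k_sk_t+o_p(1/n).$$

This proves (6). The diagonal of the double sum is $nf(x)\gamma(0)+o_p(n)$. The off-diagonal part has expected absolute value at most

$$Cn\sum_{j\ge1}|\rho|^j\,\frac{\Pr(I_0=I_j=1)}{h}.$$

The ratios are uniformly bounded because $\Pr(I_0=1)\le Ch$, and under Assumption 6 each tends to zero. By dominated convergence the bound is $o(n)$, which proves (7). ∎

### A.2 Proof of Theorem 3.3

**Proof** By (11), the matrix that defines $\hat m_r$ is $W_r=\underline K+rA_1+r^2A_2$. Here $A_1$ and $A_2$ depend only on the design and have the properties listed after (11). Hence (12) holds for $W_r$, uniformly in $|r|\le1$.

Put $R_t=Y_t-m(x)-hm'(x)u_t$, which equals $\epsilon_t+O(h^2)$ in the window. The bandwidth condition gives $nh^2=O(\sqrt n)$. By (10) and the conditional Chebyshev inequality, $G'\underline KR=O_p(\sqrt n)$ and $G'A_iR=o_p(\sqrt n)$ for $i=1,2$. Therefore, uniformly in $|r|\le1$,

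$$\hat m_r(x)-m(x)=(1,0)(G'W_rG)^{-1}G'W_rR=\frac1{nf(x)}\sum_tk_tR_t+o_p(n^{-1/2}).$$

The leading term does not depend on $r$. ∎

### A.3 Proof of Theorem 3.4

**Proof** *A variance bound for the design.* Let $\Lambda$ be an interval of length $\lambda\le1$, and let $Z_t=\psi(X_{t-1},X_t)$ satisfy $|Z_t|\le\mathbf 1\{X_t\in\Lambda\}$. We claim that for any block $J$ of at most $T$ consecutive times,

$$\mathrm{Var}\Big(\sum_{t\in J}Z_t\Big)\le CT\lambda, \tag{14}$$

where $C$ does not depend on $\psi$, $\Lambda$ or $J$. We use the usual split into short and long lags, as in Masry and Fan (1997).

The density bounds give $\mathrm{Var}(Z_0)\le C\lambda$ and $|\mathrm{Cov}(Z_0,Z_j)|\le C\lambda^2$ for $j\ge1$. Ibragimov's (1962) inequality states that $|\mathrm{Cov}(U,V)|\le4\alpha(j)$ if $U$ and $V$ are bounded by one in absolute value and are measurable with respect to $\sigma(X_t:t\le0)$ and $\sigma(X_t:t\ge j)$ respectively. It gives $|\mathrm{Cov}(Z_0,Z_j)|\le4\alpha(j-1)\le Cj^{-2}$ for $j\ge2$. Using the density bound for $j\le1/\lambda$ and the mixing bound for $j>1/\lambda$ proves (14).

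By (14), the averages in Assumption 5 have variance $O(1/n)$. Their means converge to the stated limits by continuity of $f$. So Assumption 5 holds, and Assumption 6 follows from the density bounds. Theorem 3.1 now applies to $\tilde m$, and (13) gives

$$|\tilde w_t|\le\kappa I_t/n\ \text{ for all }t,\text{ with }\kappa=O_p(1),\qquad n\sum_t\tilde w_t^2\xrightarrow{p}\gamma(0)/f(x). \tag{15}$$

*The bias.* Let $N_i$ be the number of design points in $Q_i$. For good $s$, write $\check\epsilon_s=Y_s-\sum_tH_{st}Y_t$. Since $X_s$ lies between the two cell means,

$$H_{st}\ge0,\qquad\sum_tH_{st}=1,\qquad\sum_tH_{st}X_t=X_s .$$

Moreover, if $X_t\in Q_i$ then $H_{st}\le1/N_i$, and $H_{st}=0$ unless $Q_i$ is full and $X_s\in Q_{i-1}\cup Q_{i+1}$. Only points within $2\delta$ of $X_s$ receive weight, so Taylor's theorem gives $|E_X\check\epsilon_s|\le2\delta^2\sup_S|m''|=O(h^2/n)$. Since $\sum_t|\tilde w_t|=O_p(1)$, the biases of $\bar m(x)$ and $\tilde m(x)$ differ by $o_p(h^2)$. This proves (4) for $\bar m(x)$.

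*The variance.* From here on $s$ ranges over $1,\dots,T-1$. With $v_t=\sum_{s\text{ good}}\tilde w_{s+1}H_{st}$,

$$\bar m(x)-E_X\bar m(x)=\sum_{t=2}^T\tilde w_te_t+\tilde w_1\epsilon_1+\rho\sum_tv_t\epsilon_t+\rho\sum_{s\text{ bad}}\tilde w_{s+1}\epsilon_s .$$

By (15), the first term has the conditional variance stated in (5), and the second has conditional variance $O_p(n^{-2})$. By (10), (15) and the Cauchy–Schwarz inequality, it remains to show that

$$\sum_tv_t^2=o_p(1/n)\qquad\text{and}\qquad\sum_{s\text{ bad}}I_{s+1}=o_p(n). \tag{16}$$

For the first claim, put $M_i=\sum_sI_{s+1}\mathbf 1\{X_s\in Q_i\}$. If $X_t$ lies in a full cell $Q_i$, then $|v_t|\le\kappa(M_{i-1}+M_{i+1})/(nN_i)$. Otherwise $v_t=0$. Hence

$$\sum_tv_t^2\le\frac{4\kappa^2}{n^2\ell}\sum_iM_i^2 .$$

The density bounds give $EM_i\le Cn\delta$ and $\sum_iEM_i\le Cn$, so $\sum_i(EM_i)^2\le Cn^2\delta$. Next assign signs $\xi_i=\pm1$ to the finitely many cells that meet $S$. For each assignment, (14) with $\Lambda=[x-ah,x+ah]$ gives $\mathrm{Var}(\sum_i\xi_iM_i)\le Cn$. Averaging over all assignments cancels the covariances and leaves $\sum_i\mathrm{Var}(M_i)\le Cn$. Thus

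$$n\sum_tv_t^2=O_p\Big(\frac{n\delta+1}{\ell}\Big)=O_p\big(\sqrt h+n^{-1/4}\big)=o_p(1).$$

For the second claim, fix $s$. Let $J$ consist of the last $\lfloor T/4\rfloor$ sample times if $s\le T/2$, and of the first $\lfloor T/4\rfloor$ otherwise. Its distance from $\{s,s+1\}$ is at least $T/4$.

Consider a cell $Q_i$ whose two neighbours lie in $S$. Let $F_i$ be the event that at least one neighbour contains fewer than $\ell$ of the points $X_t$, $t\in J$. Since $T\delta=\sqrt n$, each of these two counts has mean at least $c\sqrt n$ and, by (14), variance at most $C\sqrt n$. As $\ell=o(\sqrt n)$, Chebyshev's inequality gives $\Pr(F_i)\le Cn^{-1/2}$ for large $T$, uniformly in $i$ and $s$.

If $X_s\in Q_i$ and $s$ is bad, then $F_i$ occurs. By the definition of $\alpha$,

$$\Pr(X_s\in Q_i,\ I_{s+1}=1,\ F_i)\le Ch\delta\,n^{-1/2}+CT^{-2}.$$

There are $O(1/\delta)$ such cells. Only a bounded number of other cells meet $S$, and for each of them $\Pr(X_s\in Q_i,\ I_{s+1}=1)\le Ch\delta$. Summing over cells and using $T^{-2}/\delta=hn^{-3/2}$, we obtain

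$$\Pr(s\text{ is bad},\ I_{s+1}=1)\le Ch\big(n^{-1/2}+n^{-3/2}+\delta\big)=o(h),$$

uniformly in $s$. Summing over $s$ and applying Markov's inequality proves the second claim in (16). ∎
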